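# How Much Must a Local Learning Method Get Right?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakai and Ritov described consistency as the combination of a local property and a global one. The global property controls the mean and the spread of a method's predictions, through a single modulus of continuity, over all distributions. We show that almost all of it is redundant. When the input distribution has no atoms, a method is consistent if and only if it is approximately local and consistent on the distributions whose regression function is *constant*. For binary labels it is enough to succeed on countably many biased coins. The result holds for arbitrary bounded measurable methods on any separable metric space, and we identify what must be added when there are atoms. The reason is that locality by itself forces asymptotic robustness to contamination of the labels. We also show that the smoothing in the definition of locality is essential. Without it a modulus is needed, and the critical modulus is the square root.

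## 1 Introduction

A consistent learning method must eventually base its prediction at a point on the labels near that point. Zakai and Ritov [ZR08, Theorem 5] turned this observation into a characterization. In bounded Euclidean domains, they state that consistency is equivalent to a form of locality, called UAWL, together with a global property, called Weak Consistency in Mean (WCM). The latter requires the method to be nearly correct whenever the regression function is nearly constant, with one modulus $H$ serving for all distributions.

Some global requirement is unavoidable, since the method that always answers 0 is local. We ask how small the requirement can be made. The least one might hope for is that the method be tested only on **flat** distributions, those whose regression function is exactly constant.

At first sight this is too little. Locality lets us glue flat distributions together, and so reach regression functions that are constant on open pieces. But a measurable method need not depend continuously on the distribution in the limit. It could test whether the regression function is locally constant and misbehave when it is not. The role of $H$ is to exclude such behavior.

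Our main result is that locality already excludes it. Away from the atoms of the input distribution, **every approximately local method is asymptotically robust**: a small contamination of the labels has a small limiting effect. Hence the continuity that WCM assumes can be proved, and flat distributions suffice. The argument resembles the gliding hump proof of the uniform boundedness principle, with locality in the place of linearity. It uses no Euclidean geometry. It also avoids a difficulty in the proof given in [ZR08], which we describe in Section 3.

Section 2 fixes notation, and Section 3 gives the definitions and discusses earlier work. Section 4 states the characterization and shows that it is sharp. Section 5 treats locality without smoothing, and Section 6 treats locality defined by deleting points. Section 7 covers classification and Section 8 concludes. The longer proofs are in the appendices.

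## 2 Formal Setting

Let $(X,d)$ be a separable metric space, with closed balls $B_{x,r}$, and let $Y\subset\mathbb R$ be a bounded Borel set with at least two points. For a Borel probability measure $\mu$ on $X$, let $\mathcal P(\mu)$ be the set of distributions on $X\times Y$ with marginal $\mu$. For $P\in\mathcal P(\mu)$ we write $P_x$ for the conditional law of $y$ given $x$, and $f_P^*(x)$, or just $f^*(x)$, for its mean. Two distributions **agree on** a set if their conditional laws coincide almost everywhere on it.

A learning method is a bounded measurable function $f(S_n,x)$ of a training set $S_n=\{(x_i,y_i)\}_{i\le n}$ and a point $x$. Throughout, $M$ bounds the absolute values of the labels and of the method under discussion. The method is **consistent on** $P$ if
$$L_{n,P}(f)=E|f(S_n,x)-f_P^*(x)|\to0,$$
where $S_n$ is i.i.d. from $P$ and $x\sim\mu$ is independent of it. Methods consistent on all distributions exist in this setting (see [GW21]; a histogram on slowly refining finite partitions that generate the Borel sets will do). We reserve the letter $g$ for such a method.

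An atom is a point of positive $\mu$-mass. Let $X_c$ be the complement of the set of atoms, and let $\mu_c$ be the restriction of $\mu$ to $X_c$. The norms of $L_1(\mu)$ and $L_1(\mu_c)$ are $\|\cdot\|$ and $\|\cdot\|_c$. For uniformly bounded functions, $v_m\rightharpoonup v$ means that $\int v_m\phi\,d\mu\to\int v\phi\,d\mu$ for all $\phi\in L_1(\mu)$.

We use the following standard facts. Every uniformly bounded sequence has a subsequence that converges in this sense. Borel sets can be approximated in measure by closed subsets and by open supersets. Finitely many disjoint closed sets have disjoint open neighborhoods. A Borel subset of $X_c$ has Borel subsets of every smaller measure.

## 3 Definitions and Overview

Fix $P,\widetilde P\in\mathcal P(\mu)$. Draw $S_n$ from $P$, and draw alternative labels $\widetilde y_i\sim\widetilde P_{x_i}$, conditionally independently. Let $S_n^{x,r}$ be the training set obtained by replacing $y_i$ with $\widetilde y_i$ whenever $d(x_i,x)>r$. For fixed $x$, this is an i.i.d. sample from the distribution $P^{x,r}$ that agrees with $P$ on $B_{x,r}$ and with $\widetilde P$ elsewhere.

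Following [ZR08], we compare the original prediction with a slightly smoothed prediction from the altered sample.

**Definition 1** *A **smoother** of range $r$ is an operator $Kh(x)=\int k(x,x')h(x')\mu(dx')$, where $k\ge0$ is measurable, $k(x,x')=0$ for $d(x,x')>r$, and $K1=1$ almost everywhere. A **scheme** is a sequence $(r_j,K_j)$ such that $r_j\to0$, $K_j$ is a smoother of range $r_j$, and $\|K_jh-h\|\to0$ for every bounded measurable $h$.*

In $\mathbb R^d$, let $A_q$ denote averaging with respect to $\mu$ over the ball of radius $q$. By the differentiation theorem [Dev81, Lemma 1.1], $(r_j,A_{q_j})$ is a scheme whenever $0<q_j\le r_j\to0$. In a general $X$ we may instead average over the cells of a countable Borel partition of mesh at most $q_j$. This gives a scheme because these averages are $L_1$ contractions and bounded Lipschitz functions are dense in $L_1(\mu)$.

Write $Kf(S,x)$ for the value at $x$ of $K$ applied to $f(S,\cdot)$, and put
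$$D_n(r,K)=E\,|f(S_n,x)-Kf(S_n^{x,r},x)|.$$

**Definition 2** *A method is **Approximately Local (AL)** on $\mathcal P(\mu)$ if for every $P,\widetilde P\in\mathcal P(\mu)$ there is a scheme with*
$$\lim_{j\to\infty}\limsup_{n\to\infty}D_n(r_j,K_j)=0.$$

The scheme may depend on both distributions. We turn to the global properties.

**Definition 3** *A distribution is **flat** if $f^*$ is almost everywhere constant. A method is **Flat-Consistent (FC)** on $\mathcal P(\mu)$ if it is consistent on every flat member of $\mathcal P(\mu)$. It is **consistent at the atom** $a$ if $E|f(S_n,a)-f_P^*(a)|\to0$ for every $P\in\mathcal P(\mu)$.*

To recall WCM, let $E_n(f)=Ef(S_n,x)$, $\mathrm{MAD}_n(f)=E|f(S_n,x)-E_n(f)|$ and $t=\mathrm{MAD}(f^*)=\|f^*-Ey\|$. A method is **WCM** on a class if there is a nonnegative function $H$, with $H(0)=0=\lim_{t\to0}H(t)$, such that $\limsup_n|E_n(f)-Ey|$ and $\limsup_n\mathrm{MAD}_n(f)$ are at most $H(t)$ for every $P$ in the class. The triangle inequality then gives
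$$\limsup_nL_{n,P}(f)\le t+2H(t).\tag{1}$$
In the other direction, every method satisfies
$$|E_n(f)-Ey|\le L_{n,P}(f),\qquad \mathrm{MAD}_n(f)\le t+2L_{n,P}(f).\tag{2}$$
Thus FC is precisely the case $t=0$ of WCM.

We next compare AL with UAWL [ZR08, Definition 4], which is defined for bounded $X\subset\mathbb R^d$. For each $P,\widetilde P$ and each sequence $T$ of radii decreasing to 0, UAWL asks for a map $Q:T\to T$ with $Q(r)=o(r)$ and the following property. For every $Q'\ge Q$ there are $R_n\to0$ in $T$ such that $D_n(R'_n,A_{Q'(R'_n)})\to0$ for all $R'_n\ge R_n$ in $T$.

One point needs care. As printed, that definition does not require $Q'$ and $R'_n$ to be small. If both exceed the diameter of $X$, then for a consistent method $D_n$ tends to $\mathrm{MAD}(f^*)$ rather than to 0. So for consistency to imply UAWL they must be restricted, the natural restriction being $Q'(r)=o(r)$ and $R'_n\to0$. The sufficiency proof in [ZR08], however, fixes the smoothing radius and then sends the replacement radius to 0, which this restriction excludes. We do not rely on that proof.

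*With or without the restriction, UAWL implies AL.* Take $T=\{1/j\}$ and $Q'=Q$, and consider the scheme $(1/j,A_{Q(1/j)})$ for large $j$. Suppose that $\limsup_nD_n>\epsilon$ at indices $j_1<j_2<\cdots$. Choose $n_1<n_2<\cdots$ so that $D_{n_k}>\epsilon$ at index $j_k$, and $R_n\le1/j_{k+1}$ for $n>n_k$. Set $R'_n=1$ for $n\le n_1$, and $R'_n=1/j_k$ for $n_{k-1}<n\le n_k$. Then $R_n\le R'_n\to0$, and UAWL is violated.

The other closest work is [ZR09], which gives a characterization of the same form with far-off points deleted rather than relabelled. We return to that version in Section 6. For rules that are linear in the labels, the classical criterion is Stone's [Sto77], which includes a domination condition on the weights. In general metric spaces, using only close-by points does not ensure consistency, even for $k$-NN [CG06, GPWW26], although consistent rules exist [HKSW21, GW21]. These results concern particular families of rules, whereas ours concern arbitrary methods. Our contamination neighborhoods are an input-dependent version of Huber's [Hub64]. Besides the gliding hump, we use the classical idea that randomization can be eliminated on an atomless space [DWW51].

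In the notation of [ZR08], our main conclusion for atomless $\mu$ is
$$\textbf{Consistency}\iff\textbf{AL}\oplus\textbf{FC}.$$
Neither property implies the other. The zero method is AL, and the average of all the labels is FC.

## 4 Approximate Locality and Consistency

**Theorem 4** *Let $\mu$ be a Borel probability measure on a separable metric space. For a learning method $f$, the following are equivalent on $\mathcal P(\mu)$:*

1. *$f$ is consistent;*
2. *$f$ is AL, FC, and consistent at each atom of $\mu$;*
3. *$f$ is AL and WCM.*

*In particular, if $\mu$ has no atoms, then $f$ is consistent if and only if it is AL and FC.*

The proof is in Appendix A. Applying the theorem to every $\mu$ characterizes universal consistency. The implication from 3 to 1 contains the sufficiency half of [ZR08, Theorem 5], under either reading of UAWL. The implication from 2 to 1 is the main improvement.

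The condition at atoms is easy to enforce. The proof shows that AL and FC alone make the loss on $X_c$ vanish. So any such method becomes consistent if, whenever $x$ occurs in the sample, we replace its prediction by the average of the labels observed at $x$.

Theorem 4 rests on the following result, which assumes nothing about the accuracy of the method.

**Definition 5** *$P'\in\mathcal P(\mu)$ is a **$\delta$-contamination** of $P$ if $P'_x=(1-\eta(x))P_x+\eta(x)\rho_x$ for some probability kernel $\rho$ from $X$ to $Y$ and some measurable $\eta:X\to[0,1]$ with $\int\eta\,d\mu\le\delta$.*

For a fixed measurable $h:X\to[-M,M]$, define the **profile**
$$u_n^P(x)=E_{S_n\sim P}|f(S_n,x)-h(x)|.$$

**Theorem 6** *If $f$ is AL on $\mathcal P(\mu)$, then for every $h$ and every $P\in\mathcal P(\mu)$,*
$$\lim_{\delta\to0}\ \sup_{P'}\ \limsup_{n\to\infty}\|u_n^{P'}-u_n^P\|_c=0,$$
*where the supremum is over the $\delta$-contaminations of $P$.*

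The idea is as follows. Locality makes the profiles of any one distribution relatively compact in $L_1$. If arbitrarily small contaminations had a large effect, we could apply one on a finely scattered set and produce, at some sample size, a profile far from all those produced before. We could then concentrate this contamination on a set of small measure, without noticeably changing the profiles produced so far. That restores $P$ on most of the space, so the step can be repeated. In the limit we obtain one distribution with infinitely many well separated profiles, contradicting compactness.

When $Y$ is finite, even the flat distributions are more than we need, and we can say exactly which countable families suffice.

**Theorem 7** *Let $Y$ be finite, let $\mu$ have no atoms, and let $\mathcal F\subset\mathcal P(\mu)$ be nonempty and countable. The following are equivalent:*

1. *every AL method that is consistent on $\mathcal F$ is consistent on $\mathcal P(\mu)$;*
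2. *for almost every $x$, the set $\{P_x:P\in\mathcal F\}$ is dense among the probability vectors on $Y$.*

For example, $\mathcal F$ may consist of the distributions in which $y$ is independent of $x$ and has rational probabilities. The next result shows that three natural further weakenings of Theorem 4 fail. Here $\lambda$ is Lebesgue measure.

**Proposition 8** *Let $X=Y=[0,1]$. In each of the following cases there is a method that is AL but not consistent on $\mathcal P(\mu)$.*

*(a) $\mu=(\delta_0+\lambda)/2$, and the method is FC.*

*(b) $\mu=\lambda$, and the method is consistent whenever $y$ is independent of $x$.*

*(c) $\mu=\lambda$, and $E_n(f)\to Ey$ for every $P\in\mathcal P(\mu)$.*

Theorem 7 and Proposition 8 are proved in Appendix B.

## 5 Locality Without Smoothing

Smoothing was introduced in [ZR08] so that consistency would imply locality. It matters in the other direction too. Recall that a method is **weakly local** if for every $P,\widetilde P\in\mathcal P(\mu)$ there are $R_n\to0$ with
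$$E|f(S_n,x)-f(S_n^{x,R_n},x)|\to0.$$
It is **strictly local** if there are $R_n\to0$ such that, with probability tending to 1, the labels beyond distance $R_n$ have no influence at all [ZR08, Definitions 1 and 2]. For these notions WCM does not suffice, and the size of $H$ near 0 is what matters.

**Theorem 9** *(a) Let $f$ be weakly local and WCM on $\mathcal P(\mu)$, with $H$ nondecreasing. Then for every $P\in\mathcal P(\mu)$,*
$$\limsup_nL_{n,P}(f)\le12\sqrt M\,\liminf_{t\downarrow0}\frac{H(t)}{\sqrt t}.$$
*In particular, $H(t)=o(\sqrt t)$ implies consistency.*

*(b) Let $X=Y=[0,1]$ and $0<c\le1$. There is a strictly local method, bounded by 2, that is WCM on all distributions with $H(t)=t+4c\sqrt t$, and whose loss tends to $c$ on one distribution.*

Thus the bound in (a) is sharp up to a constant factor. By Theorem 4 the method in (b) is not AL, so even strict locality does not imply approximate locality. The proof is in Appendix C.

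## 6 Deleting Far-Off Points

In this section $X\subset\mathbb R^d$. Let $\mathcal C$ be either the class of all distributions or the class of those with atomless marginal. Write $S_n\cap B$ for the subsample with $x_i\in B$, and let $f$ return 0 on the empty sample. In the spirit of [ZR09], put
$$\Delta_n^P(r,q)=E|f(S_n,x)-A_qf(S_n\cap B_{x,r},x)|,$$
where $A_q$ is taken with respect to the marginal of $P$.

**Definition 10** *A method is **localizable** on $\mathcal C$ if for any two members of $\mathcal C$ there are radii $0<q_j<r_j\to0$ such that $\lim_j\limsup_n\Delta_n^P(r_j,q_j)=0$ for both.*

Deletion changes the marginal as well as the labels. This allows us to drop all control of the spread of the predictions, which by Proposition 8(c) is impossible for AL.

**Theorem 11** *(a) A method consistent on $\mathcal C$ is localizable on $\mathcal C$. A method localizable on $\mathcal C$ is AL on every $\mathcal P(\mu)\subset\mathcal C$.*

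*(b) On the class of distributions with atomless marginal, a method is consistent if and only if it is localizable and $E_n(f)\to Ey$ for every flat distribution.*

The global requirement has now shrunk to the asymptotic unbiasedness of a single number, on flat distributions only. The proof is in Appendix D.

## 7 Classification

Let $Y=\{-1,+1\}$, and let $c$ be a classifier, that is, a method with values in $Y$. Twice its excess 0-1 risk is
$$\widetilde L_n(c)=E\big|\,c(S_n,x)|f^*(x)|-f^*(x)\big|,$$
and $c$ is Bayes consistent on $P$ if this tends to 0. Predictions where $f^*=0$ do not affect the risk. We therefore call $c$ **AL as a classifier** if Definition 2 holds with $D_n$ replaced by
$$\widetilde D_n(r,K)=E\,|f_P^*(x)|\,\big|c(S_n,x)-Kc(S_n^{x,r},x)\big|.$$
The **coin** with bias $p$ is the distribution with $P(y=1\mid x)\equiv p$.

**Corollary 12** *Let $\mu$ have no atoms, and fix any dense set of biases in $[0,1]$. A classifier is Bayes consistent on $\mathcal P(\mu)$ if and only if it is AL as a classifier and Bayes consistent on the coins with these biases.*

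**Proof.** We use the reduction of [ZR08, Section 6]. Put $f_c=c\,|g|$. Then $|L_{n,P}(f_c)-\widetilde L_n(c)|\le L_{n,P}(g)\to0$, so $f_c$ is consistent exactly where $c$ is Bayes consistent. Consistency of $g$ on $P$ and on each $P^{x,r}$, together with dominated convergence, gives for every scheme
$$\limsup_n|D_n(r_j,K_j)-\widetilde D_n(r_j,K_j)|\le\iint k_j(x,x')|f^*(x')-f^*(x)|\,\mu(dx')\mu(dx),$$
where $D_n$ refers to $f_c$. The square of the right side is at most
$$\int\big(K_j(f^{*2})-2f^*K_jf^*+f^{*2}\big)\,d\mu,$$
which tends to 0. Hence $f_c$ is AL exactly when $c$ is AL as a classifier. Necessity now follows from Theorem 4, and sufficiency from Theorem 7 applied to a countable dense subset of the biases. ∎

## 8 Discussion

The two halves of consistency are far from equal in weight. Away from atoms, locality supplies all the continuity that is needed, and the global half only has to identify the quantity being estimated, for instance the mean rather than the median. An approximately local classifier that learns the majority label of every biased coin learns every classification problem.

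Much of this strength comes from smoothing. Since the smoother is held fixed while the sample grows, a method cannot hide its errors at ever finer scales. Theorem 9 measures how much global control must be added when this protection is removed.

Our results are asymptotic and assume bounded labels and predictions. In particular, Theorem 6 lets the sample size grow before taking the supremum over contaminations, and makes no claim of robustness uniformly in $n$.

## A Proofs of Theorems 4 and 6

### A.1 Methods with a local limit

The first lemma is the necessity argument of [ZR08, ZR09], in a form that also covers our examples.

**Lemma 13** *Suppose that for each $P\in\mathcal P(\mu)$ there is a bounded measurable $\Phi_P$ with $E|f(S_n,x)-\Phi_P(x)|\to0$. Suppose also that $\Phi_P=\Phi_{P'}$ almost everywhere on any Borel set on which $P$ and $P'$ agree. Then $D_n(r,K)\to\|\Phi_P-K\Phi_P\|$ for every smoother $K$ of range $r$. Hence $f$ is AL, with every scheme.*

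**Proof.** Fix $x$ with $K1(x)=1$. The bounded functions $x'\mapsto E|f(S_n^{x,r},x')-\Phi_{P^{x,r}}(x')|$ tend to 0 in $L_1(\mu)$, so their integrals against $k(x,\cdot)$ tend to 0. Moreover $\Phi_{P^{x,r}}=\Phi_P$ almost everywhere on $B_{x,r}$. Thus $E|Kf(S_n^{x,r},x)-K\Phi_P(x)|\to0$. Integrate over $x$ and use the convergence of $f$ under $P$. ∎

### A.2 Two consequences of locality

**Lemma 14** *Let $f$ be AL on $\mathcal P(\mu)$. For every $h$:*

*(C) for each $P$, the set $\{u_n^P:n\ge1\}$ is relatively compact in $L_1(\mu)$;*

*(L) if $P$ and $P'$ agree on an open set $U$, then $\int_U|u_n^P-u_n^{P'}|\,d\mu\to0$.*

**Proof.** Let $P,P'$ agree on $U$, and take a scheme for the pair $(P,\widetilde P)=(P,P')$. Put $U_j=\{x:d(x,X\setminus U)>r_j\}$, with $U_j=X$ if $U=X$. Then $\mu(U\setminus U_j)\to0$. For $x\in U_j$, the sample $S_n^{x,r_j}$ is i.i.d. from $P'$. So for almost every such $x$ the triangle inequality gives
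$$u_n^P(x)\le E|f(S_n,x)-K_jf(S_n^{x,r_j},x)|+K_ju_n^{P'}(x)+|K_jh(x)-h(x)|.$$
Suppose that $u_n^{P'}\rightharpoonup w$ along a subsequence. For fixed $j$ we then have $K_ju_n^{P'}\to K_jw$ almost everywhere and boundedly. Along the subsequence, therefore,
$$\limsup_n\int_U(u_n^P-w)_+\,d\mu\le2M\mu(U\setminus U_j)+\limsup_nD_n(r_j,K_j)+\|K_jw-w\|+\|K_jh-h\|.$$
Letting $j\to\infty$ shows that, along the subsequence,
$$\int_U(u_n^P-w)_+\,d\mu\to0.\tag{3}$$

Take $P'=P$ and $U=X$. Since $|v|=2v_+-v$, it follows from (3) that every weakly convergent subsequence of $u_n^P$ converges in $L_1$. This proves (C).

For (L), by (C) every subsequence has a further subsequence along which $u_n^P\to v$ and $u_n^{P'}\to w$ in $L_1$. By (3), $v\le w$ almost everywhere on $U$. Exchanging $P$ and $P'$ gives equality. ∎

### A.3 Concentrating a contamination

For $\Lambda\in\mathcal P(\mu)$, a fixed kernel $\rho$, and measurable $s:X\to[0,1]$, let $\Lambda[s]$ have conditional laws $(1-s(x))\Lambda_x+s(x)\rho_x$.

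**Lemma 15** *(a) If $s_m\rightharpoonup s$, then $\|u_n^{\Lambda[s_m]}-u_n^{\Lambda[s]}\|\to0$ for each fixed $n$.*

*(b) For every $s$ there are closed sets $C_m$ and measurable $s_m:X\to[0,1]$ such that $s_m\rightharpoonup s$, $s_m=0$ off $C_m$, and $s_m=1_{C_m}$ on $X_c$.*

**Proof.** (a) Expanding the product of the conditional laws gives
$$u_n^{\Lambda[s]}(x)=\sum_{I\subset\{1,\dots,n\}}\int\prod_{i\in I}s(x_i)\prod_{i\notin I}(1-s(x_i))\;G_I(x_1,\dots,x_n,x)\,d\mu^n,$$
where the $G_I$ are bounded and do not depend on $s$. The products formed from $s_m$ converge weakly to those formed from $s$. This is immediate for test functions $\phi_1(x_1)\cdots\phi_n(x_n)$, whose span is dense in $L_1(\mu^n)$. So the profiles converge at each $x$, and hence in $L_1$.

(b) Take refining finite partitions that generate the Borel sets. In each cell $E$ of the $m$-th partition, choose a Borel subset of $E\cap X_c$ of measure $\int_Es\,d\mu_c$. Let $F_m$ be a closed subset of the union of these sets that misses at most $1/m$ of its measure. For every cell $E$ of every one of the partitions, $\mu(F_m\cap E)\to\int_Es\,d\mu_c$. Hence $1_{F_m}\rightharpoonup s1_{X_c}$. Let $J_m$ consist of the first $m$ atoms, or all of them if there are fewer. Take $C_m=F_m\cup J_m$ and $s_m=1_{F_m}+s1_{J_m}$. ∎

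### A.4 Proof of Theorem 6

Divide all profiles by $2M$, so that they take values in $[0,1]$. With $\mathrm{TV}$ denoting total variation distance, we have
$$\sup_x|u_n^\Lambda(x)-u_n^{\Lambda'}(x)|\le n\,\mathrm{TV}(\Lambda,\Lambda'),\qquad\mathrm{TV}(\Lambda,\Lambda[s])\le\int s\,d\mu.\tag{4}$$

Suppose that the theorem fails at $P$. Then there is $\gamma>0$ such that, for every $\delta>0$, some $\delta$-contamination $P'$ of $P$ satisfies
$$\limsup_n\|u_n^{P'}-u_n^P\|_c>8\gamma.\tag{5}$$
We construct distributions $\Lambda^k\in\mathcal P(\mu)$, open sets $V_k$ and integers $n_1<n_2<\cdots$ such that

* (I) $\Lambda^k$ agrees with $P$ on $V_k$, and $\mu_c(X\setminus V_k)<2\gamma$;
* (II) $\|u_{n_i}^{\Lambda^k}-u_{n_l}^{\Lambda^k}\|_c>2\gamma$ for $i<l\le k$;
* (III) $\mathrm{TV}(\Lambda^k,\Lambda^{k+1})<2^{-k}$.

Start with $\Lambda^1=P$, $V_1=X$ and $n_1=1$. Given stage $k$, write $\Lambda=\Lambda^k$, $V=V_k$, and $v_i=u_{n_i}^\Lambda$ for $i\le k$.

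*Step 1: choose a contamination.* Take $\delta>0$ so small that
$$\delta<2^{-k},\qquad n_k\delta<\gamma,\qquad\mu_c(X\setminus V)+\delta<2\gamma,$$
and $\|v_i-v_l\|_c-2n_k\delta>2\gamma$ for $i<l\le k$. Take $P'$ as in (5), with rate $\eta$ and kernel $\rho$. By (C) there is an infinite set $N$ of integers along which $u_n^P\to a$ and $u_n^{P'}\to b$ in $L_1$, where $\|a-b\|_c>8\gamma$. By (I), $\int_V|a-b|\,d\mu_c>6\gamma$.

*Step 2: choose where to apply it.* Apply Lemma 15(b) with $s\equiv1/2$. For each $i\le k$, the resulting sets satisfy
$$\int_{V\setminus C_m}|a-v_i|\,d\mu_c+\int_{V\cap C_m}|b-v_i|\,d\mu_c\ \longrightarrow\ \frac12\int_V\big(|a-v_i|+|b-v_i|\big)\,d\mu_c>3\gamma.$$
Fix $m$ so that the left side exceeds $3\gamma$ for all $i\le k$. Approximate the two domains of integration from inside by closed sets, and separate these by open sets. We obtain disjoint open sets $W,W'\subset V$ with
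$$\int_W|a-v_i|\,d\mu_c+\int_{W'}|b-v_i|\,d\mu_c>3\gamma\qquad(i\le k).\tag{6}$$

*Step 3: produce a new profile.* Let $s=\eta1_{W'}$ and $\Gamma=\Lambda[s]$. Then $\Gamma$ agrees with $P$ on $W$ and with $P'$ on $W'$. By (L), along $N$ the profiles $u_n^\Gamma$ converge in $L_1$ to $a$ on $W$ and to $b$ on $W'$. By (6) there is $n_{k+1}>n_k$ with $\|u_{n_{k+1}}^\Gamma-v_i\|_c>3\gamma$ for all $i\le k$. By (4), $\|u_{n_i}^\Gamma-v_i\|_c\le n_k\delta$ for $i\le k$. The choice of $\delta$ therefore gives
$$\|u_{n_i}^\Gamma-u_{n_l}^\Gamma\|_c>2\gamma\qquad(i<l\le k+1).\tag{7}$$

*Step 4: concentrate the contamination.* Apply Lemma 15(b) again, now to $s=\eta1_{W'}$, obtaining new $s_m$ and $C_m$. We have
$$\int s_m\,d\mu\to\int s\,d\mu\le\delta,\qquad\mu_c(C_m)\to\int s\,d\mu_c\le\delta.$$
Set $\Lambda^{k+1}=\Lambda[s_m]$ and $V_{k+1}=V\setminus C_m$. The set $V_{k+1}$ is open, and $s_m$ vanishes on it. So (I) and (III) hold for large $m$. By Lemma 15(a), the finitely many strict inequalities (7) hold for $\Lambda[s_m]$ when $m$ is large, which gives (II). This completes the construction.

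By (III), $\Lambda^k$ converges in total variation to some $\Lambda^\infty\in\mathcal P(\mu)$. By (4) and (II),
$$\|u_{n_i}^{\Lambda^\infty}-u_{n_l}^{\Lambda^\infty}\|_c\ge2\gamma\qquad\text{for all }i\ne l.$$
This contradicts (C) for $\Lambda^\infty$. ∎

### A.5 Proof of Theorem 4

**Lemma 16** *Let $f$ be AL on $\mathcal P(\mu)$ and consistent on a family $\mathcal F\subset\mathcal P(\mu)$. Suppose that for every $\delta\in(0,1)$ there are a $\delta$-contamination $P''$ of $P$ and finitely many disjoint Borel sets $E_i$, of total mass greater than $1-\delta$, such that $P''$ agrees on each $E_i$ with some $P^i\in\mathcal F$. Then $\|u_n^P\|_c\to0$ for $h=f_P^*$.*

**Proof.** Choose closed $F_i\subset E_i$ of total mass greater than $1-\delta$, and disjoint open $U_i\supset F_i$. Let $P'$ agree with $P^i$ on $U_i$ and with $P$ elsewhere. It agrees with $P''$ on $\bigcup F_i$. Using the rate 1 outside this union, we see that $P'$ is a $2\delta$-contamination of $P$. In particular $\|f_{P'}^*-f_P^*\|\le4M\delta$.

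Apply (L) to $P'$ and $P^i$, with $h=f_{P'}^*$. Since $f$ is consistent on $P^i$, its loss under $P'$ on $U_i$ tends to 0. Thus $\limsup_nL_{n,P'}(f)\le2M\delta$. For $h=f_P^*$ it follows that $\limsup_n\|u_n^{P'}\|\le6M\delta$. Let $\delta\to0$ and apply Theorem 6. ∎

**Lemma 17** *Let $f$ satisfy (L) and WCM on $\mathcal P(\mu)$, and let $h=f_P^*$. For every open $U$ and every $z\in X$ there is a number $0\le t\le2\int_U|f_P^*-f_P^*(z)|\,d\mu$ with*
$$\limsup_n\int_Uu_n^P\,d\mu\le t+2H(t).$$

**Proof.** Let $P'$ agree with $P$ on $U$ and have conditional law $P_z$ elsewhere. Put $t=\mathrm{MAD}(f_{P'}^*)$. The bound on $t$ holds because $\mathrm{MAD}(f_{P'}^*)\le2\|f_{P'}^*-\alpha\|$ for every constant $\alpha$. Since $\int_Uu_n^{P'}d\mu\le L_{n,P'}(f)$, the claim follows from (L) and (1). ∎

We can now prove the theorem.

*1 implies 3.* Lemma 13 with $\Phi_P=f_P^*$ gives AL, and (2) gives WCM with $H(t)=t$.

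*3 implies 2.* FC is (1) with $t=0$. For an atom $z$, apply Lemma 17 to open balls $U$ shrinking to $z$. Then $t\le4M\mu(U\setminus\{z\})\to0$, while $\int_Uu_n^P\,d\mu\ge\mu(\{z\})u_n^P(z)$. Hence $u_n^P(z)\to0$.

*2 implies 1.* Fix $P$. The loss on the atoms tends to 0 by dominated convergence. For the loss on $X_c$ we check the hypothesis of Lemma 16, with $\mathcal F$ the flat distributions.

Fix $y_-<y_+$ in $Y$. The intervals
$$I_x=(1-\delta)f_P^*(x)+\delta[y_-,y_+]\subset[-M,M]$$
all have the same positive length, so some finite grid meets them all. Let $\alpha(x)$ be the least grid point in $I_x$. There is a unique law $\rho_x$ on $\{y_-,y_+\}$ for which $P''_x=(1-\delta)P_x+\delta\rho_x$ has mean $\alpha(x)$, and it is measurable in $x$. Let $E_i$ be the nonempty level sets of $\alpha$, and pick $z_i\in E_i$. The distribution with conditional laws $P''_x$ on $E_i$ and $P''_{z_i}$ elsewhere is flat, and it agrees with $P''$ on $E_i$. Lemma 16 applies. ∎

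## B Proofs of Theorem 7 and Proposition 8

**Proof of Theorem 7.** Enumerate $\mathcal F$ as $P^1,P^2,\dots$. Assume condition 2, and fix $P$ and $\delta\in(0,1)$. The probability vectors $\sigma$ with $\sigma(y)>(1-\delta)P_x(y)$ for all $y\in Y$ form a nonempty relatively open set. For almost every $x$ there is therefore a first index $i(x)$ such that $P_x^{i(x)}$ lies in this set. The conditional laws $P''_x=P_x^{i(x)}$ define a $\delta$-contamination of $P$. Finitely many level sets of $i(\cdot)$ have total mass greater than $1-\delta$. Lemma 16 gives condition 1.

Conversely, put
$$\psi(x,\sigma)=\min\Big\{1,\ \inf_i\sum_y|\sigma(y)-P_x^i(y)|\Big\}.$$
This function is measurable in $x$ and 1-Lipschitz in $\sigma$. Let $\widehat\sigma(S_n,x)$ be a consistent estimate of $P_x$, obtained by regressing the indicator of each label on $x$. The method $f=g+\psi(x,\widehat\sigma)$ has the limit $\Phi_P(x)=f_P^*(x)+\psi(x,P_x)$. It is AL by Lemma 13, and it is consistent on $\mathcal F$. If condition 2 fails, then for some rational probability vector $\sigma$ we have $\psi(\cdot,\sigma)>0$ on a set of positive measure. Then $f$ is not consistent on the distribution with $P_x\equiv\sigma$. ∎

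**Proof of Proposition 8.** (a) Let $f=g$ for $x>0$. Let $f(S_n,0)$ be the average of the labels with $0<x_i\le n^{-1/2}$, or 0 if there are none. The number of these labels tends to infinity in probability, so $f$ is FC. It is not consistent when $y=1\{x=0\}$.

To check AL we use the smoother $A_r$, with $r<1$. For $x>r$ the integrand of $D_n(r,A_r)$ is the same as for $g$. The interval $(0,r]$ has mass $r/2$. At $x=0$, once $n^{-1/2}\le r$, relabelling does not change the prediction, and $A_r$ gives weight $1/(1+r)$ to the point 0. By Lemma 13 applied to $g$,
$$\limsup_nD_n(r,A_r)\le\|f^*-A_rf^*\|+2Mr,$$
which tends to 0 with $r$.

(b) Add to $g$ a consistent estimate of the regression of $1\{y=x\}$ on $x$. The limit is $\Phi_P(x)=f_P^*(x)+P_x(\{x\})$, so the method is AL by Lemma 13. The extra term vanishes almost everywhere if $y$ is independent of $x$, and it equals 1 if $y=x$.

(c) Take $f(S_n,x)=g(S_n,x)+x-1/2$ and apply Lemma 13. ∎

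## C Proof of Theorem 9

(a) Weak locality implies (L). Indeed, let $P,P'$ agree on an open set $U$, and take $\widetilde P=P'$. If $d(x,X\setminus U)>R_n$, then $S_n^{x,R_n}$ is i.i.d. from $P'$, so
$$|u_n^P(x)-u_n^{P'}(x)|\le E|f(S_n,x)-f(S_n^{x,R_n},x)|.$$
The remaining points of $U$ have measure tending to 0. Thus Lemma 17 applies, and as in the proof of Theorem 4 the loss on the atoms tends to 0.

Fix $\tau>0$ and let $m=\lceil\sqrt{8M/\tau}\,\rceil$. Divide $[-M,M]$ into $m$ equal intervals, and take their preimages under $f^*$ in $X_c$. A preimage of mass $p$ can be cut into at most $mp+1$ pieces of mass at most $1/m$. This gives at most $2m$ pieces in all.

For a nonempty piece $E$, choose $z\in E$ and an open $U\supset E$ with $\mu(U\setminus E)\le m^{-2}$. Then
$$2\int_U|f^*-f^*(z)|\,d\mu\le2\Big(\frac{2M}m\cdot\frac1m+\frac{2M}{m^2}\Big)\le\tau.$$
By Lemma 17 and the monotonicity of $H$, the upper limit of the loss on $E$ is at most $\tau+2H(\tau)$. Summing over the pieces,
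$$\limsup_nL_{n,P}(f)\le2\big(\sqrt{8M/\tau}+1\big)\big(\tau+2H(\tau)\big).$$
Let $\tau\to0$ along a sequence that attains the lower limit of $H(\tau)/\sqrt\tau$, and note that $4\sqrt8<12$.

(b) Let $g$ be the histogram estimate on $m_n=\lceil\sqrt n\,\rceil$ equal cells. It is consistent on all distributions, since $m_n\to\infty$ and $m_n/n\to0$ [GKKW02, Chapter 4]. Let $G_n$ be the event that the empirical distribution function of $x_1,\dots,x_n$ is everywhere within $n^{-1/4}$ of the uniform one. Its probability tends to 1 if $\mu=\lambda$, and to 0 otherwise. Define
$$f(S_n,x)=g(S_n,x)+c\,1_{G_n}\,1\{|g(S_n,x)-x|\le1/m_n\}.$$
This method uses only the labels within distance $1/m_n$ of $x$, so it is strictly local. Suppose that $\mu=\lambda$ and $y=x$. Then the last indicator equals 1 whenever the cell of $x$ is occupied, so the loss tends to $c$.

It remains to check WCM. If $\mu\ne\lambda$, then $f$ is consistent. If $\mu=\lambda$, let $Z=\{x:f^*(x)=x\}$. Outside $Z$ the last indicator tends to 0 in probability, because $g$ is consistent. Hence $\limsup_nL_{n,P}(f)\le c\lambda(Z)$. On the other hand,
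$$t=\mathrm{MAD}(f^*)\ge\int_Z|x-Ey|\,dx\ge\lambda(Z)^2/4.$$
In all cases, then, $\limsup_nL_{n,P}(f)\le2c\sqrt t$. By (2), $f$ is WCM with $H(t)=t+4c\sqrt t$. ∎

## D Proof of Theorem 11

Write $P|B$ for $P$ conditioned on $x\in B$, where $\mu(B)>0$. The class $\mathcal C$ is closed under this operation. Given its size $N$, the subsample $S_n\cap B$ is i.i.d. from $P|B$, and $N\to\infty$ in probability.

(a) Let $f$ be consistent on $\mathcal C$, and let $q<r$. For $x$ in the support of $\mu$, consistency on $P|B_{x,r}$ gives $E|A_qf(S_n\cap B_{x,r},x)-A_qf^*(x)|\to0$. Hence $\Delta_n^P(r,q)\to\|f^*-A_qf^*\|$, and $f$ is localizable.

Now let $f$ be localizable. We claim that for every $P\in\mathcal C$, every Borel set $B$ of positive mass, and every open $U\subset B$,
$$\int_UE|f(S_n,x)-f(S_n\cap B,x)|\,\mu(dx)\to0.\tag{8}$$
Take radii that serve for both $P$ and $P|B$, and put $U_j=\{x:d(x,X\setminus U)>r_j\}$. For $x\in U_j$ we have $B_{x,r_j}\subset B$. So the smoothed local prediction at $x$ is the same whether it is computed from $S_n$ and $P$ or from $S_n\cap B$ and $P|B$. The integral in (8) is therefore at most
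$$2M\mu(U\setminus U_j)+\Delta_n^P(r_j,q_j)+E\,\Delta_N^{P|B}(r_j,q_j).$$
Letting $n\to\infty$ and then $j\to\infty$ proves (8).

Fix $P,\widetilde P\in\mathcal P(\mu)$, radii $q<r$, and $z$ in the support of $\mu$. Apply (8) to $P^{z,r}$, with $B=B_{z,r}$ and $U$ the open ball of the same center and radius. Since $S_n^{z,r}\cap B=S_n\cap B$ and $B_{z,q}\subset U$, we get
$$E|A_qf(S_n^{z,r},z)-A_qf(S_n\cap B_{z,r},z)|\to0.$$
Integration over $z$ gives $D_n(r,A_q)-\Delta_n^P(r,q)\to0$. So $f$ is AL, with a scheme of ball averages.

(b) Necessity follows from (a) and (2). For sufficiency, by (a) and Theorem 4, we need only prove FC. Let $P$ have atomless marginal $\mu$ and $f^*\equiv\alpha$.

Fix an open set $U$ and $\epsilon>0$. Cut $U$ into finitely many Borel sets of mass less than $\epsilon$, approximate them by closed subsets, and separate these by small open neighborhoods. This gives finitely many disjoint open sets $W_i\subset U$ with $0<\mu(W_i)<\epsilon$ and total mass greater than $\mu(U)-\epsilon$. Put
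$$Z_i=\frac1{\mu(W_i)}\int_{W_i}f(S_n\cap W_i,x)\,\mu(dx).$$
Given the sizes of the subsamples, the $Z_i$ are independent and bounded by $M$. Their conditional means tend to $\alpha$ in probability, by the hypothesis applied to the flat distributions $P|W_i$. The conditional variance of $\sum_i\mu(W_i)Z_i$ is at most $M^2\epsilon$. Using (8) on each $W_i$, we obtain
$$\limsup_nE\Big|\int_U(f(S_n,x)-\alpha)\,\mu(dx)\Big|\le M\sqrt\epsilon+2M\epsilon.$$
So the left side is 0 for every open $U$, and by outer approximation for every Borel set. Applying this to balls gives $E|A_qf(S_n,x)-\alpha|\to0$ for each fixed $q>0$.

Finally, take $\widetilde P=P$. For each fixed $x$, the sample $S_n^{x,r}$ then has the same law as $S_n$. With the scheme from (a),
$$\limsup_nL_{n,P}(f)\le\limsup_nD_n(r_j,A_{q_j}),$$
and the right side tends to 0 as $j\to\infty$. ∎
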